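\documentclass[12pt]{article}
\usepackage{a4wide,amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{{\sf P}}
\newcommand{\E}{{\sf E}}
\newcommand{\vol}{{\bf Vol}}
\newcommand{\cE}{{\cal E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\Large \bf When Is the Ball the Best Symmetric Convex Set\\[4pt]
for Monte Carlo Optimization in High Dimensions?}

\vskip .2in
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We compare origin-symmetric convex bodies in $\R^n$ by the probability that a uniform random point attains the fraction~$t$ of the maximum of the least favorable linear function. For every fixed $s_0<\sqrt3$, all large~$n$, and $0<t\le s_0/\sqrt n$, ellipsoids are the only maximizers of this probability. The limiting case $t=0$ solves the sixth problem of Busemann and Petty in all sufficiently high dimensions. For large~$n$, ellipsoids cease to be optimal at $t=s/\sqrt n$ with $s$ a large constant, but they remain optimal up to a factor $1+o(1)$ for $t=O(\sqrt{\ln n/n})$.
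\end{abstract}

\section{Introduction}

The Monte Carlo (MC) method of optimization draws independent uniform points from the feasible set and reports the largest value observed. Polyak and Shcherbakov~\cite{PS} tested it on the problems they regarded as the most favorable, namely, linear functions on the $l_2$-, $l_\infty$-, and $l_1$-balls. They found that the required sample size grows exponentially with the dimension, and that the Euclidean ball is the easiest of the three sets.

A negative result of this kind is conclusive only if no other feasible set does better. We therefore ask whether the formula of~\cite{PS} for the Euclidean ball is a lower bound for the unit ball of \emph{every} norm.

Even at the crudest accuracy, this question contains a classical problem. Take a central hyperplane section of a symmetric convex body and erect over it the tallest inscribed cone. The sixth of the ten problems posed by Busemann and Petty in 1956~\cite{BP} asks whether ellipsoids are the only bodies for which the largest such cone has the least relative volume. Questions of this type, and their role in the isoperimetry of normed spaces, are surveyed in~\cite{MM}. A different minimax inequality for inscribed cones is due to Lutwak~\cite{Lutwak}. The fifth problem, in which all the cones have equal volume, was solved in a small neighborhood of the ball in~\cite{ANRY}. We know of no earlier solution of the sixth problem in high dimensions.

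We obtain three results, all for symmetric convex bodies of large dimension~$n$. Let $t$ be the fraction of the true maximum that the sample has to reach. If $t\le s_0/\sqrt n$ with a fixed $s_0<\sqrt3$, then ellipsoids are exactly optimal and are the only optimal sets. The same theorem answers the question of Busemann and Petty affirmatively, with no assumption of smoothness or closeness to the ball. If $t=O(\sqrt{\ln n/n})$, which covers all polynomial sample sizes, then ellipsoids are optimal up to a factor $1+n^{-1/3}$. Finally, exact optimality fails at $t=s/\sqrt n$ for every large constant~$s$, so the range in the first result has the right order.

The idea is to draw the objective at random from the feasible set itself. The central limit theorem for convex sets~\cite{K07} concerns uniformly distributed directions, and its version for log-concave directions was studied in~\cite{JLV}. A normal approximation cannot single out the ball, so we develop an expansion to arbitrary order. It rests on the recent proof of the Kannan--Lov\'asz--Simonovits conjecture~\cite{BKL}. The leading correction has a favorable sign, and this forces any competitor of the ball to be nearly round. A contraction argument then shows that it is exactly round. As in~\cite{ANRY}, that argument uses the isotropic position to remove the second spherical harmonic. The fast decay of the multipliers of the Radon transform in high dimensions was exploited earlier in~\cite{KR}.

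Section~\ref{S:statement} formulates the problems and lists the known facts that we use. Section~\ref{S:ball} proves the two optimality results, and Section~\ref{S:better} constructs a set that outperforms the ball.

\section{Statement of the Problem}
\label{S:statement}

Throughout, $Q=-Q\subset\R^n$ is a convex body, $\xi\sim{\cal U}(Q)$, and $h(c)=\max_{x\in Q}c^\top x$. We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball, and $\phi,\Phi$ for the standard normal density and distribution function.

\subsection{A Motivating Example}

Suppose that the sample has to reach the fraction $t=s/\sqrt n$ of the maximum. As $n\to\infty$, one point of the ball succeeds with probability tending to $1-\Phi(s)$. For the box and the function $\sum_i x_i$, the limit is $1-\Phi(\sqrt3\,s)$. With $s=1.7$ and confidence $0.95$, the respective sample sizes are $66$ and about $1850$.

Such a margin is not always present. In Section~\ref{S:better} we meet an intersection of an $l_2$-ball and an $l_4$-ball whose comparison with~$B$ is decided by terms of order $1/n$. For small perturbations of the ball, the difference is smaller still.

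\subsection{The Two Extremal Problems}

{\bf I. Monte Carlo optimization.} In the terminology of~\cite{PS}, the empirical maximum of $c^\top x$ has accuracy $\delta=1-t$ if it is at least $t\,h(c)$. Put
$$
S_Q(t)=\inf_{c\ne0}\Prob\{c^\top\xi\ge t\,h(c)\},\qquad 0<t<1 .
$$
Up to rounding, the least sample size that gives this accuracy with probability~$p$ for each linear function is
$$
N_{\min}(Q)=\frac{\ln(1-p)}{\ln(1-S_Q(t))}.
$$
By Theorem~1 of~\cite{PS}, $S_B(t)=\frac12-\frac12I\bigl(t^2;\frac12,\frac{n+1}2\bigr)$, where $I$ is the regularized incomplete beta function. The first problem is: \emph{For which $t$ does $S_Q(t)\le S_B(t)$ hold for all~$Q$?}

\vskip .1in
{\bf II. Inscribed cones.} For a unit vector $\theta$, the density of $\theta^\top\xi$ at zero is the ratio $\vol_{n-1}(Q\cap\theta^\perp)/\vol_n(Q)$. The counterpart of $S_Q$ at $t=0$ is therefore the largest initial rate at which the probability of success decreases,
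$$
K(Q)=\max_{|\theta|=1}\frac{h(\theta)\,\vol_{n-1}(Q\cap\theta^\perp)}{\vol_n(Q)} .
$$
The sixth problem of~\cite{BP} is: \emph{Does $K(Q)\ge K(B)$ hold, with equality only for ellipsoids?}

\vskip .1in
Both $S_Q$ and $K(Q)$ are invariant under invertible linear maps. Hence we may assume that $Q$ is \emph{isotropic}, i.e., $\E\,\xi\xi^\top={\bf I}_n$.

\subsection{Supporting Material}

The letters $C,c$ denote positive constants that may change from line to line. They may depend on parameters declared fixed, but not on $n$ or~$Q$. The dimension is always assumed to be large. A quantity is \emph{negligible} if it is $O(n^{-b})$ for every~$b$, uniformly in~$Q$.

In Facts 1--3, $\xi$ is any centered isotropic log-concave vector in $\R^n$.

\vskip .1in
{\bf Fact 1} \cite{BKL}. \emph{For every locally Lipschitz $\psi$ with $\E\psi(\xi)^2<\infty$, we have ${\rm Var}\,\psi(\xi)\le C\,\E|\nabla\psi(\xi)|^2$. If $\psi$ is $1$-Lipschitz, then $\Prob\{|\psi(\xi)-\E\psi(\xi)|\ge y\}\le Ce^{-cy}$. The cumulant tensors $\kappa_m$ of~$\xi$ satisfy, in the Hilbert--Schmidt norm,
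$$
|\kappa_m(z,\cdot,\dots,\cdot)|^2\le C^{m-1}((m-1)!)^2|z|^2,\qquad m\ge2,\quad z\in\R^n .
$$
In particular, $|\kappa_m|\le\sqrt n\,(Cm)^m$.}

\vskip .1in
{\bf Fact 2} \cite{KL,KLS,LV}. \emph{The density of $\xi$ is at most $C^n$, and it is at most $1$ if $n=1$. An isotropic body satisfies $B\subset Q\subset(n+1)B$.}

\vskip .1in
{\bf Fact 3} \cite{CW}. \emph{If $\psi$ is a polynomial of degree $k$ and $q\ge2$, then $(\E|\psi(\xi)|^q)^{1/q}\le(Cq)^k(\E\psi(\xi)^2)^{1/2}$.}

\vskip .1in
Let $g$ be an even log-concave density on $\R$ with unit variance, and put $\bar g(x)=\int_x^\infty g$. Wherever $x\ge0$ and $\bar g(x)>0$, we have
\begin{equation}
\label{oned}
g(x)\ge\bar g(x)/\sqrt3,\qquad |g'(x)|\le1/\bar g(x)\quad\mbox{a.e.}
\end{equation}
Indeed, $g/\bar g$ is nondecreasing and $g(0)\ge1/\sqrt{12}$. Also, bounding $\ln g$ by its tangent gives $\bar g\,|g'|\le g^2\le1$.

Let $\sigma$ be the uniform probability measure on the unit sphere, and let $\|\cdot\|_\sigma$ and $\langle\cdot,\cdot\rangle$ be the norm and the scalar product of $L^2(\sigma)$.

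\vskip .1in
{\bf Fact 4} \cite{BL}. \emph{If a closed subset of the sphere has measure $\Phi(z)$, then its geodesic $d$-neighborhood has measure at least $\Phi(z+d\sqrt{n-2})$.}

\vskip .1in
A coordinate of a uniform point of the sphere has density $\omega(\tau)=c_n(1-\tau^2)_+^{(n-3)/2}$, where $c_n\sim\sqrt{n/(2\pi)}$. Let $P_k$ be the orthogonal polynomials for $\omega$ with $P_k(1)=1$. Let $d_k$ be the dimension of the space of spherical harmonics of degree~$k$, let $\Pi_k$ be the orthogonal projection onto it, and put $Z_k=d_kP_k$.

\vskip .1in
{\bf Fact 5} \cite{Muller}. \emph{The kernel of $\Pi_k$ is $Z_k(\theta^\top\theta')$. A kernel $\psi(\theta^\top\theta')$ acts on harmonics of degree $k$ as multiplication by $\int\psi P_k\omega$ (the Funk--Hecke formula). We have $\int P_k^2\omega=1/d_k$, and $(n/k)^k\le d_k\le n^k$ for $k\ge2$. A harmonic $Y$ of degree $k$ satisfies $\sup|Y|\le\sqrt{d_k}\,\|Y\|_\sigma$. Finally,
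\begin{equation}
\label{laplace}
P_k(\tau)=\E\bigl(\tau+i\sqrt{1-\tau^2}\,W\bigr)^k ,
\end{equation}
where $W$ is a coordinate of a uniform point of the unit sphere in $\R^{n-1}$.}

\vskip .1in
The modulus $\varrho$ of the bracket in~\eqref{laplace} satisfies $1-\varrho^2=(1-\tau^2)(1-W^2)$. Thus $\varrho^2\le\min\{1,\tau^2+W^2\}$ and $k\varrho^{k-1}\le2/(1-\varrho^2)$. It follows that $|P_k|\le1$ and, for fixed~$j$,
\begin{equation}
\label{Pk}
\sup_{k\ge j}|P_k(\tau)|\le C(\tau^2+1/n)^{j/2},\qquad \sup_k|P_k'(\tau)|\le C(1-\tau^2)^{-3/2}.
\end{equation}

\section{Main Results: Optimality of the Ball}
\label{S:ball}

\subsection{Objectives Drawn from the Feasible Set}

Let $Q$ be isotropic with radial function $\rho(\theta)=\max\{y\colon y\theta\in Q\}\le h(\theta)$. Put $U=\xi/|\xi|$ and $X=\xi/\sqrt n$. The law $\mu$ of $U$ is proportional to $\rho^n\sigma$. We write $\E_\mu$ for integration against~$\mu$ and $\|\cdot\|_{q,\mu}$ for the norm of $L^q(\mu)$. We have $|\xi|=R\,\rho(U)$, where $R$ is independent of $U$ and $\Prob\{R\le y\}=y^n$ on $[0,1]$. Hence, by Fact~1,
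\begin{equation}
\label{shell}
\Prob\bigl\{\bigl||\xi|-\sqrt n\bigr|>y\bigr\}+\mu\bigl\{|\rho-\sqrt n|>y\bigr\}\le Ce^{-cy},\qquad 0\le y\le\sqrt n .
\end{equation}

The measure $\mu$ may be concentrated on an exponentially small part of the sphere. Nevertheless, harmonics of low degree remain moderate under~$\mu$.

\begin{lemma}
\label{L:harm}
Fix $q\ge2$ and put $D_k=(Ck)^{Ck}n^{\lfloor k/4\rfloor/2}$. For $1\le k\le\ln^4n$, every harmonic $Y$ of degree~$k$, and every square integrable $w=w(\xi)$,
\begin{equation}
\label{harm}
\|Y\|_{q,\mu}\le D_k\|Y\|_\sigma,\qquad
\bigl\|\theta\mapsto\E[wZ_k(\theta^\top U)]\bigr\|_{q,\mu}\le D_k^2(\E w^2)^{1/2}.
\end{equation}
If $k=4$ and $Y$ is extended as a homogeneous polynomial, then $(\E|Y(X)-\E Y(X)|^q)^{1/q}\le C\|Y\|_\sigma$.
\end{lemma}

\begin{proof}
Let $A$ be a symmetric traceless tensor of order~$k$, and let $\psi(x)=A(x,\dots,x)$. Expand $\E\psi(\xi)$ in cumulants, as a sum over at most $k^k$ partitions of the indices. A partition contributes zero if it has an odd block, by symmetry. It also contributes zero if it has a block of size two, since $\kappa_2={\bf I}_n$ and $A$ is traceless. The remaining partitions have at most $\lfloor k/4\rfloor$ blocks. Thus Fact~1 gives
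$$
|\E\psi(\xi)|\le(Ck)^{2k}n^{\lfloor k/4\rfloor/2}|A| .
$$
Let $a_k$ be the supremum of $\E\psi(\xi)^2$ over $|A|\le1$. The partial derivatives of $\psi$ correspond to traceless tensors whose squared norms sum to $k^2|A|^2$. The Poincar\'e inequality therefore yields
$$
{\rm Var}\,\psi(\xi)\le Ck^2a_{k-1}|A|^2,\qquad a_k\le(Ck)^{4k}n^{\lfloor k/4\rfloor}+Ck^2a_{k-1}.
$$
Since $a_0=1$, we get $a_k\le(Ck)^{Ck}n^{\lfloor k/4\rfloor}$. For $k=4$ the variance is at most $C|A|^2$.

If $Y(x)=A(x,\dots,x)$, then $k!\,|A|^2=n(n+2)\cdots(n+2k-2)\|Y\|_\sigma^2$, so $n^{-k/2}|A|\le2^k\|Y\|_\sigma$. Fact~3 now proves the last assertion and bounds the $L^q$-norm of $Y(X)$ by $D_k\|Y\|_\sigma$. If $|X|\ge1/2$, then $|Y(U)|\le2^k|Y(X)|$. The opposite event has probability at most $Ce^{-c\sqrt n}$, and on it we use $|Y(U)|\le n^{k/2}\|Y\|_\sigma$. This proves the first bound in~\eqref{harm}.

Finally, the scalar product of $\E[wZ_k(\theta^\top U)]$ with $Y$ equals $\E[wY(U)]$. So this harmonic has $L^2(\sigma)$-norm at most $D_k(\E w^2)^{1/2}$, and the first bound applies to it.
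\end{proof}

Let $g_\theta$ be the density of $\theta^\top\xi$. It is bounded by $1$ and is continuous for almost every~$\theta$. By the Funk--Hecke formula, the component of degree $k$ of the even function $\theta\mapsto g_\theta(x)$ is
\begin{equation}
\label{gk}
g_k(\theta,x)=\E\bigl[\,|\xi|^{-1}(\omega P_k)(x/|\xi|)\,Z_k(\theta^\top U)\bigr].
\end{equation}
From now on, all sums over degrees run over even numbers.

\begin{lemma}
\label{L:exp}
Fix even numbers $J,q\ge2$. For every $x\in\R$,
$$
\Bigl\|g_\theta(x)-\sum_{k\le J}g_k(\theta,x)\Bigr\|_{q,\mu}\le Cn^{-(J+1)/4}.
$$
\end{lemma}

\begin{proof}
\emph{High frequencies.} Put $\varphi(z)=\E\cos(z^\top\xi)$, $T=\ln n$, and $H(\theta)=\int_T^\infty|\varphi(\lambda\theta)|\,d\lambda$. Let $m=\lceil\Lambda n/T^2\rceil$, where $\Lambda$ is a large constant. Fact~2, applied to the normalized sum of $2m$ independent copies of $\xi$, gives $\int\varphi^{2m}\le(C/\sqrt m)^n$. In polar coordinates this becomes
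$$
\int\!\!\int_0^\infty\varphi(\lambda\theta)^{2m}\lambda^{n-1}\,d\lambda\,d\sigma\le\bigl(C\sqrt{n/m}\bigr)^n\le\bigl(CT/\sqrt\Lambda\bigr)^n .
$$
Since $(n-1)/(2m-1)\ge2$, H\"older's inequality gives
$$
H(\theta)^{2m}\le T^{2m-n}\int_0^\infty\varphi(\lambda\theta)^{2m}\lambda^{n-1}d\lambda .
$$
Thus $\int H^{2m}d\sigma\le T^{2m}(C/\sqrt\Lambda)^n$. On $\{\rho\le2\sqrt n\}$ we have $d\mu/d\sigma=\rho^n\vol(B)/\vol(Q)\le C^n$, again by Fact~2. For a suitable $\Lambda$, the $L^{2m}$-norm of $H$ is therefore at most $Te^{-n/(2m)}\le Te^{-cT^2}$, both for $\sigma$ and for $\mu$ restricted to that set. This bound is negligible.

Put $G(z)=\pi^{-1}\int_0^T\cos(\lambda x)\cos(\lambda z)\,d\lambda$. Fourier inversion gives
$$
|g_\theta(x)-\E G(\theta^\top\xi)|\le\min\{H(\theta),1+T\}.
$$
In view of~\eqref{shell}, this difference is negligible in $L^2(\sigma)$ and in $L^q(\mu)$.

\emph{Low frequencies.} Let $L=2\lceil\ln^3n\rceil$, and let $\widetilde G$ be the Taylor polynomial of $G$ of degree less than~$L$. Then $|G(z)-\widetilde G(z)|\le T(Tz)^L/L!$.

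For even $l\le qL$, the multiplier of the kernel $(\theta^\top\theta')^l$ in degree $k$ is at most $(2l/n)^{l/2}d_k^{-1/2}$ in modulus, by the Cauchy--Schwarz inequality. Also, $D_k^2d_k^{-1/2}\le(Ck)^{Ck}n^{-k/4}$. Hence~\eqref{harm} gives
$$
\iint(\theta^\top\theta')^l\,d\mu\,d\mu\le(2l/n)^{l/2}\Bigl(1+\sum_{2\le k\le l}D_k^2d_k^{-1/2}\Bigr)\le2(2l/n)^{l/2}.
$$
The same bound holds if one of the two measures is $\sigma$. On the event $|\xi|\le2\sqrt n$, the Taylor remainder thus contributes at most $2T(CT/\sqrt L)^L$ to either of our norms. On the opposite event we use $|G|\le T$ and~\eqref{shell}. Consequently,
$$
g_\theta(x)=\psi(\theta)+\varepsilon(\theta),\qquad \psi(\theta)=\E\bigl[\widetilde G(\theta^\top\xi);\ |\xi|\le2\sqrt n\bigr],
$$
where $\varepsilon$ is negligible in $L^2(\sigma)$ and in $L^q(\mu)$.

Since $\psi$ is a polynomial of degree less than $L$,
$$
g_\theta(x)-\sum_{k\le J}g_k(\theta,x)=\varepsilon-\sum_{k\le J}\Pi_k\varepsilon+\sum_{J<k<L}\Pi_k\psi .
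$$
The terms with $\varepsilon$ are negligible by~\eqref{harm}. For $|\xi|\le2\sqrt n$, the function $\tau\mapsto\widetilde G(|\xi|\tau)$ has $L^2(\omega)$-norm at most~$2T$. So $\Pi_k\psi=\E[w_kZ_k(\theta^\top U)]$ with $|w_k|\le2Td_k^{-1/2}$, and $\|\Pi_k\psi\|_{q,\mu}\le T(Ck)^{Ck}n^{-k/4}$. Summation over $J+2\le k<L$ completes the proof.
\end{proof}

\subsection{Exact Optimality}

We now state the central result of the paper.

\begin{theorem}
\label{T:exact}
For every $s_0\in(0,\sqrt3)$ there is $n_0$ such that the following holds for all $n\ge n_0$ and all origin-symmetric convex bodies $Q\subset\R^n$.

{\rm(i)} If $0<t\le s_0/\sqrt n$, then $S_Q(t)\le S_B(t)$, with equality if and only if $Q$ is an ellipsoid. In particular, $N_{\min}(Q)\ge N_{\min}(B)$ for these $t$ and all $p\in(0,1)$.

{\rm(ii)} $K(Q)\ge K(B)$, with equality if and only if $Q$ is an ellipsoid.
\end{theorem}

\begin{proof}
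We treat both parts at once, letting $t=0$ in~(ii). Put $s=t\sqrt n\in[0,s_0]$; all estimates below are uniform in~$s$. Let $Q$ be isotropic, and define
$$
F(\theta,y)=\frac1{\sqrt n}\int_0^yg_\theta(tz)\,dz,\qquad
m_k(a)=\frac1{\sqrt n}\int_0^a(\omega P_k)(tz)\,dz,\qquad M_k(a)=\E\,m_k(a/R).
$$
By~\eqref{gk}, the component of degree $k$ of $F(\cdot,y)$ is
\begin{equation}
\label{Fk}
\E\bigl[m_k(y/|\xi|)Z_k(\theta^\top U)\bigr]=\E\bigl[M_k(y/\rho(U))Z_k(\theta^\top U)\bigr].
\end{equation}
For a ball of radius $y$ we have $F(\theta,y)=M_0(1)$. Suppose that $S_Q(t)\ge S_B(t)$, or that $K(Q)\le K(B)$ if $t=0$. Since $\rho\le h$, it follows that
\begin{equation}
\label{hyp}
F(\theta,\rho(\theta))\le M_0(1)\qquad\mbox{for all }\theta .
\end{equation}
It suffices to deduce from~\eqref{hyp} that $\rho$ is constant.

\vskip .1in
{\bf Step 1: Multipliers and pointwise inequalities.}
From~\eqref{Pk} and the bounds $\omega\le C\sqrt n$, $|\omega'|\le Cn$, we obtain
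\begin{align}
|m_k'(a)|+|m_k''(a)|&\le C &&\mbox{for all $k$ and $a\ge0$},\label{m1}\\
|m_k(a)|+|m_k'(a)|&\le Cn^{-j/2} &&\mbox{for $k\ge j$, $j\le8$, and $0\le a\le4$}.\label{m2}
\end{align}
The event $R<1/2$ makes a negligible contribution, so $M_k$ satisfies the same bounds, the second one for $a\le2$. Moreover, $M_0'\ge c$ on $[0,2]$. Put $\beta_0=M_0'(1)$.

By~\eqref{laplace}, $n^2P_4(x/\sqrt n)\to x^4-6x^2+3$ locally uniformly. Hence $n^2m_4(a)=a\,\phi(sa)(3-s^2a^2)+o(1)$ uniformly for $a\le4$. In particular,
\begin{equation}
\label{sign}
M_4(1)>0,\qquad m_4(e^{-1/n})>0 .
\end{equation}
This is the only use of the assumption $s_0<\sqrt3$.

Choose $r$ so that $\E_\mu M_0(r/\rho)=M_0(1)$. By~\eqref{shell} and $\rho\ge1$, we can do this with $r=\sqrt n+O(1)$. Introduce
$$
v=1-\frac r\rho,\qquad V=\E_\mu v^2,\qquad u(\theta)=F(\theta,r)-M_0(1),\qquad \beta(\theta)=\frac r{\sqrt n}\,g_\theta(tr).
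$$
Our goal is $V=0$. The functions $u$ and $\beta$ are bounded by $C$, and $\int u\,d\sigma=0$ by~\eqref{Fk}. Since $M_0(1-v)=M_0(1)-\beta_0v+O(v^2)$, the choice of $r$ also gives
\begin{equation}
\label{meanv}
|\E_\mu v|\le CV .
\end{equation}

By~\eqref{hyp}, the tail $\bar g_\theta(t\rho(\theta))$ is at least $S_B(t)\ge c$ (it equals $1/2$ if $t=0$). By~\eqref{oned}, $g_\theta\ge c$ on $[0,t\rho]$. If $\rho>r$, then~\eqref{hyp} gives $u+c(\rho-r)/\sqrt n\le0$. Thus
\begin{equation}
\label{vplus}
v_+\le(\rho/r-1)_+\le Cu_-\le C ,
\end{equation}
where $v_+$ and $u_-$ denote the positive and negative parts.

If $|v|$ is less than a small constant, then also $\bar g_\theta(tr)\ge c$. In that case $g_\theta$ is $C$-Lipschitz between $tr$ and $t\rho$ by~\eqref{oned}, and $F(\theta,\rho)-F(\theta,r)\ge\beta v-C_1v^2$. For the other values of $v$, this inequality holds trivially if $C_1$ is large. So~\eqref{hyp} implies
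\begin{equation}
\label{Delta}
\Delta:=-u-\beta_0v+|\beta-\beta_0|\,|v|+C_1v^2\ge0,\qquad -\beta_0v\le\Delta+|u| .
\end{equation}

\vskip .1in
{\bf Step 2: The radial function is almost constant under $\mu$.}
Fix $q=40$. We claim that
\begin{equation}
\label{round}
\E_\mu|v|\le Cn^{-2},\qquad \|v_+\|_{q,\mu}\le Cn^{-2}.
\end{equation}
Integrating Lemma~\ref{L:exp} with $J=8$, we obtain, in $L^q(\mu)$,
$$
u=u_2+u_4+u_6+u_8+O(n^{-9/4}),\qquad u_k(\theta)=\E\bigl[M_k(1-v(U))Z_k(\theta^\top U)\bigr].
$$
By~\eqref{shell}, the set $\{|v|>n^{-1/3}\}$ has negligible $\mu$-measure. All weights used below are bounded by powers of~$n$, so this set contributes only negligible errors.

By~\eqref{harm} and~\eqref{m2}, the norms of $u_6$ and $u_8$ are at most $Cn\cdot n^{-3}$ and $Cn^2\cdot n^{-4}$, respectively.

Isotropy gives $\E[\rho(U)^2Z_2(\theta^\top U)]=0$. We may therefore replace the weight in $u_2$ by $M_2(1-v)-M_2(1)(1-v)^{-2}$, which is $O(|v|/n)$ for $|v|\le n^{-1/3}$. Hence $\|u_2\|_{q,\mu}\le C\sqrt V/n+n^{-2}$.

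In $u_4$, replace the weight by $M_4(1)(1-v)^{-4}$. This changes the weight by $O(|v|/n^2)$, and so it changes $u_4$ by at most $C\sqrt V/n+n^{-2}$ in norm. By~\eqref{sign}, the resulting function is $\gamma Y$, where $0<\gamma\le Cn^{-2}$ and
$$
Y(\theta)=\E\bigl[|X|^4Z_4(\theta^\top U)\bigr].
$$
The harmonic $Y$ may be large, but its negative part is not. Put $b=\|Y\|_\sigma\le C\sqrt n$. The reproducing property of $Z_4$ gives $\E Y(X)=b^2$. By Lemma~\ref{L:harm}, we can write
$$
Y(X)=b^2+b\,\eta\ge-\eta^2/4,\qquad \E|\eta|^{2q}\le C .
$$
Since $Y(U)=Y(X)/|X|^4$ and $\Prob\{|X|<1/2\}$ is negligible, $\|Y_-\|_{q,\mu}\le C$.

Collecting these bounds and using~\eqref{vplus}, we get
$$
\|v_+\|_{q,\mu}\le Cn^{-2}+C\sqrt V/n\le Cn^{-2}+CV .
$$
By~\eqref{meanv}, $\E_\mu|v|=2\E_\mu v_+-\E_\mu v$ obeys the same bound. As $V\le n^{-1/3}\E_\mu|v|+n^{-2}$, claim~\eqref{round} follows.

\vskip .1in
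{\bf Step 3: From $\mu$ to $\sigma$.}
Put $\alpha=\vol(Q)/\vol(rB)$, so that $d\mu=\alpha^{-1}(1-v)^{-n}d\sigma$. Let
$$
\Omega=\{v\ge-1/n\},\qquad \Omega'=\{-2/n\le v<-1/n\}.
$$
By~\eqref{round}, $\mu\{|v|>1/n\}\le C/n$. Comparing the densities, we find that $c\alpha\le\sigma(\Omega)\le C\alpha$ and $\sigma(\Omega')\le C\sigma(\Omega)/n$.

Since $Q$ is convex and contains $B$, the function $1/\rho$ is $1$-Lipschitz. Thus $\Omega\cup\Omega'$ contains the $1/(nr)$-neighborhood of~$\Omega$. If $\sigma(\Omega)=\Phi(z)<1$, then Fact~4 gives
$$
\sigma(\Omega')\ge\Phi\bigl(z+1/(2n)\bigr)-\Phi(z).
$$
For $z<-1$, the right side is at least $\Phi(z)(|z|-1)/(2n)$. Hence $z\ge-C$. For such $z$, the right side is at least $c(1-\Phi(z))/n$. Whether or not $\sigma(\Omega)=1$, we conclude that
\begin{equation}
\label{alpha}
c\le\alpha\le C,\qquad 1-\sigma(\Omega)\le Cn\,\sigma(\Omega')\le Cn^3V .
\end{equation}

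Now put
$$
f=\min\{(\rho/r)^n,e\},\qquad f_k=\Pi_kf,\qquad \cE=\|f-1\|_\sigma,\qquad \zeta=\mu\{\rho>e^{1/n}r\}.
$$
On $\Omega$ we have $|f-1|\le Cn|v|$ and $d\sigma\le C\,d\mu$. Off $\Omega$ we have $|f-1|\le1$. So~\eqref{alpha}, together with~\eqref{round} and Markov's inequality, gives
\begin{equation}
\label{EV}
\cE^2\le Cn^3V,\qquad \zeta\le Cn^{-40}.
\end{equation}
The measure $\mu-\alpha^{-1}f\sigma$ is nonnegative and has mass at most~$\zeta$.

\vskip .1in
{\bf Step 4: Estimates proportional to the distance from the ball.}
We show that
\begin{equation}
\label{local}
\begin{gathered}
\|u\|_{2,\mu}\le C(n^{-2}\cE+\sqrt\zeta),\qquad \E_\mu u\ge-C(n^{-3}\cE^2+\sqrt\zeta),\\
\|\beta-\beta_0\|_{2,\mu}\le C(n^{-1}\cE+\sqrt V+\sqrt\zeta).
\end{gathered}
\end{equation}
Split $Q$ into $Q^0=Q\cap e^{1/n}rB$ and the rest. Accordingly, write $F(\cdot,r)=F^0+F^1$ and $\beta=\beta^0+\beta^1$. The functions $F^1,\beta^1$ take values in $[0,C]$, and their $\sigma$-means are at most $C\,\Prob\{\xi\notin Q^0\}\le C\zeta$. Hence their norms in $L^2(\sigma)$ are at most $C\sqrt\zeta$.

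Let $\chi_k(a)=m_k(a)$ in the case of $F^0$, and $\chi_k(a)=a\,m_k'(a)$ in the case of~$\beta^0$. Use polar coordinates with $w=(|x|/r)^n$. The component of degree $k$ of $\alpha F^0$, or of $\alpha\beta^0$, then equals
\begin{equation}
\label{parts}
\Pi_k\int_0^f\chi_k(w^{-1/n})\,dw=\chi_k(e^{-1/n})f_k+\frac1n\int_0^e a\,\chi_k'(a)\,\Pi_k\frac{\min\{f,w\}}w\,dw,
\end{equation}
where $a=w^{-1/n}$ and we have integrated by parts. Considering $w\le1/2$ and $w>1/2$ separately, we see that
$$
|\min\{f,w\}-\min\{1,w\}|\le2w|f-1| .
$$
Let $j\ge2$. By the inequalities of Minkowski and Bessel, the sum over $k\ge j$ of the last terms in~\eqref{parts} has $L^2(\sigma)$-norm at most
$$
\frac{2\cE}n\int_0^e\sup_{k\ge j}a\,|\chi_k'(a)|\,dw .
$$
By~\eqref{m1}, this integral is bounded in both cases, and its part over $w<2^{-n}$ is negligible. For $\chi_k=m_k$ and $j\le8$, it is $O(n^{-j/2})$ by~\eqref{m2}. Applying~\eqref{m2} to the first terms in~\eqref{parts} as well, we obtain, in $L^2(\sigma)$,
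\begin{equation}
\label{spec}
\begin{gathered}
\|\Pi_2F^0\|_\sigma\le C\bigl(n^{-1}\|f_2\|_\sigma+n^{-2}\cE\bigr),\qquad
\sum_{k\ge2}\Pi_k\beta^0=O(n^{-1}\cE),\\
\sum_{k\ge4}\Pi_kF^0=\alpha^{-1}m_4(e^{-1/n})f_4+O(n^{-3}\cE).
\end{gathered}
\end{equation}

By isotropy, $f_2=\Pi_2[f-(\rho/r)^{n+2}]$. Where $\rho\le e^{1/n}r$, the bracket equals $f(1-f^{2/n})$ and is at most $C|f-1|/n$ in modulus. On the remaining set its $L^1(\sigma)$-norm is at most $C\zeta$, because $\rho\le Cr$ by~\eqref{vplus}. Therefore
\begin{equation}
\label{f2}
\|f_2\|_\sigma\le C\cE/n+C\sqrt{d_2}\,\zeta\le C(\cE/n+\sqrt\zeta).
\end{equation}

Since $u$ has zero $\sigma$-mean and $\cE\le C$, relations~\eqref{spec} and~\eqref{f2} give $\|u\|_\sigma\le C(n^{-2}\cE+\sqrt\zeta)$ and
$$
\langle f,u\rangle\ge\alpha^{-1}m_4(e^{-1/n})\|f_4\|_\sigma^2-C(n^{-3}\cE^2+\sqrt\zeta).
$$
The first term on the right is nonnegative by~\eqref{sign}. Furthermore,
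$$
\int\beta\,d\sigma=\E_\mu\bigl[(1-v)M_0'(1-v)\bigr]=\beta_0+O(\sqrt V).
$$
To obtain~\eqref{local}, it remains to pass to $\mu$. This is allowed because $u$, $\beta$, and $f/\alpha$ are bounded, and $\mu$ differs from $\alpha^{-1}f\sigma$ by mass at most~$\zeta$.

\vskip .1in
{\bf Step 5: Contraction.}
Integrate the definition of $\Delta$ in~\eqref{Delta}, and use~\eqref{meanv}, \eqref{local}, and~\eqref{EV}:
$$
\E_\mu\Delta\le C\bigl(n^{-3}\cE^2+V+n^{-1}\cE\sqrt V+\sqrt\zeta\bigr)\le C\bigl(\sqrt n\,V+\sqrt\zeta\bigr).
$$
Put $\ell=10\,n^{-1}\ln n$. Where $v\ge-\ell$, inequalities~\eqref{vplus} and~\eqref{Delta} give $v^2\le C(\ell\Delta+u^2)$. Where $v<-\ell$, we have $v^2(1-v)^{-n}\le n^{-9}$. On the latter set $f\le1/2$, so its $\sigma$-measure is at most $4\cE^2$. Consequently,
$$
V\le C\bigl(\ell\,\E_\mu\Delta+\|u\|_{2,\mu}^2+n^{-9}\cE^2\bigr)\le C\,\frac{\ln n}{\sqrt n}\,V+C\sqrt\zeta ,
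$$
and hence $V\le C\sqrt\zeta$.

It remains to show that $\zeta=0$. By~\eqref{EV}, we now have $\cE\le Cn^{-8}$. The total variation distance between ${\cal U}(Q)$ and ${\cal U}(rB)$ is thus at most $C(\cE+\zeta)\le Cn^{-8}$. The one-dimensional marginal density $g^*$ of ${\cal U}(rB)$ is $C$-Lipschitz. Since $g_\theta$ is nonincreasing on $[0,\infty)$, for all $\theta$ and $x\ge0$ we get
$$
g_\theta(x)\ge n^4\int_x^{x+n^{-4}}g_\theta\ge g^*(x)-Cn^{-4}.
$$
Integration gives $u\ge-Cn^{-4}$ everywhere, and then $v\le Cn^{-4}$ everywhere by~\eqref{vplus}. So $\zeta=0$, whence $V=0$ and $Q=rB$.
\end{proof}

For instance, with $t=1.7/\sqrt n$ and $p=0.95$, no symmetric convex body of large dimension improves on the $66$ samples required by the ball.

\subsection{Polynomial Sample Sizes}

Beyond $t=\sqrt{3/n}$, the sign in~\eqref{sign} is lost. Lemma~\ref{L:exp} still shows that the possible gain over the ball is small.

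\begin{theorem}
\label{T:poly}
For every $a>0$ there is $n_0$ such that, for $n\ge n_0$ and $0<t\le a\sqrt{\ln n/n}$, every origin-symmetric convex body $Q\subset\R^n$ satisfies
$$
S_Q(t)\le(1+n^{-1/3})\,S_B(t).
$$
\end{theorem}

\begin{proof}
Let $Q$ be isotropic. Put $\eta=n^{-1/2}\ln^2n$, $y=t\sqrt n(1-\eta)$, and $\bar\omega(\tau)=\int_\tau^\infty\omega$. Let $S^*=\bar\omega(t(1-2\eta))$. On $[0,2t]$ we have $\omega/\bar\omega\le C\sqrt{n\ln n}$. Also, $S_B(t)=\E\,\bar\omega(t/R)$, and $\Prob\{1/R>1+\eta\}$ is negligible. Therefore
$$
n^{-a^2}\le S_B(t)\le S^*\le(1+C\eta\ln n)S_B(t).
$$

By~\eqref{shell}, $t\,h(\theta)\ge t\rho(\theta)\ge y$ outside a set of negligible $\mu$-measure. Up to a negligible error, $S_Q(t)$ is thus at most $\E_\mu\bar g_\theta(y)$. Integrate Lemma~\ref{L:exp} over $0\le x\le y$, with an even $J>4a^2+8$. Since $\int_0^1\omega P_k=0$ for even $k\ge2$, this gives
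$$
\E_\mu\bar g_\theta(y)=\sum_{k\le J}\E_\mu\E\bigl[w_kZ_k(\theta^\top U)\bigr]+O(n^{-a^2-1}),\qquad w_k=\int_{y/|\xi|}^\infty\omega P_k .
$$
We always have $|w_k|\le1$, and $y/|\xi|\ge t(1-2\eta)$ outside an event of negligible probability. Up to negligible errors, the term $k=0$ is therefore at most~$S^*$. For $k\ge2$ we use~\eqref{Pk} and the fact that $\bar\omega(n^{-1/2}\ln n)$ is negligible. By~\eqref{harm}, the $k$th term is then at most
$$
CD_k^2(n^{-1}\ln^2n)^{k/2}S^*\le n^{-1/2}S^* .
$$
Altogether, $S_Q(t)\le(1+Cn^{-1/2}\ln^3n)S_B(t)$.
\end{proof}

As an illustration, let $N=n^b$ and fix $b'>b$. At $t=\sqrt{2b'\ln n/n}$ we have $S_B(t)=n^{-b'+o(1)}$. Hence the unit ball of any norm carries a linear function for which, with probability tending to one, $N$ samples fail to reach this fraction of the maximum. The Euclidean ball shows that the constant~$2$ is sharp.

\section{Main Results: A Set Better than the Ball}
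\label{S:better}

We now show that the restriction $t=O(n^{-1/2})$ in Theorem~\ref{T:exact} cannot be removed. This requires an expansion valid for individual directions. Its proof follows the conditioning and smoothing scheme of Klartag~\cite{K09}, carried one term further.

\begin{lemma}
\label{L:edge}
Let $Q$ be isotropic and invariant under sign changes of the coordinates. For a unit vector $\theta$, put $\varepsilon=\|\theta\|_4^2$ and $\varkappa=\E(\theta^\top\xi)^4-3$. Then $|\varkappa|\le C\varepsilon^2$ and, as $\varepsilon\to0$,
$$
\Prob\{\theta^\top\xi\ge x\}=1-\Phi(x)+\frac\varkappa{24}(x^3-3x)\phi(x)+o(\varepsilon^2),
$$
uniformly in $n$, $Q$, $\theta$, and bounded~$x$.
\end{lemma}

\begin{proof}
Put $A_2=\sum\theta_i^2\xi_i^2$ and $A_4=\sum\theta_i^4\xi_i^4$. By Facts~1 and~3, the $L^3$-norms of $A_2-1$ and $A_4$ are at most $C\varepsilon$ and $C\varepsilon^2$, respectively. Given all $|\xi_i|$, the signs of the coordinates are independent and symmetric. Hence $\varkappa=3\,{\rm Var}A_2-2\,\E A_4=O(\varepsilon^2)$, and the characteristic function of $\theta^\top\xi$ is $\varphi(\lambda)=\E\prod\cos(\lambda\theta_i\xi_i)$.

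We have $|\cos z-e^{-z^2/2-z^4/12}|\le Cz^6$ for all real $z$, and $\sum\theta_i^6\le\varepsilon^3$. Taylor's formula around $A_2=1$, $A_4=0$ therefore gives
$$
\varphi(\lambda)=\E\,e^{-\lambda^2A_2/2-\lambda^4A_4/12}+O(\lambda^6\varepsilon^3)
=e^{-\lambda^2/2}\Bigl(1+\frac{\varkappa\lambda^4}{24}\Bigr)+O\bigl((\lambda^6+\lambda^8)\varepsilon^3\bigr).
$$
We use this for $0\le\lambda\le\varepsilon^{-1/20}$.

For larger $\lambda$, note that $|\varphi(\lambda)|\le\E e^{-\Psi/2}$, where $\Psi=\sum\sin^2(\lambda\theta_i\xi_i)$. Each $\xi_i$ has unit variance and density at most~$1$. The indices with $\theta_i^2\le2\varepsilon^2$ carry at least half of $\sum\theta_i^2$. Thus
$$
\E\Psi\ge c\sum\min\{\lambda^2\theta_i^2,1\}\ge c\min\{\lambda^2,\varepsilon^{-2}\}.
$$
As $\Psi$ is $\lambda$-Lipschitz in $\xi$, Fact~1 yields $|\varphi(\lambda)|\le C\exp(-c\,\varepsilon^{-1/20})$ for $\varepsilon^{-1/20}\le\lambda\le\varepsilon^{-11/10}$.

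Let $\Gamma$ be an independent symmetric variable with finite variance whose characteristic function vanishes outside $[-1,1]$. Fourier inversion and the above bounds give the asserted expansion for $\theta^\top\xi+\varepsilon^{11/10}\Gamma$. In particular, $\theta^\top\xi$ is asymptotically normal. By~\eqref{oned}, its density is then $C$-Lipschitz on each fixed interval. Since $\E\Gamma=0$, removing $\varepsilon^{11/10}\Gamma$ changes the probability by $O(\varepsilon^{11/5})$.
\end{proof}

\begin{theorem}
\label{T:better}
Let $Q_n=\{x\in\R^n\colon\sum x_i^2\le n,\ \sum x_i^4\le5n/2\}$. There is an absolute constant $s_1$ such that, for every fixed $s\ge s_1$ and all sufficiently large~$n$,
$$
S_{Q_n}(s/\sqrt n)>S_B(s/\sqrt n).
$$
\end{theorem}

\begin{proof}
Let $W(y)=\vol\{x\colon|x|^2\le y,\ \sum x_i^4\le5n/2\}$. This function is log-concave by the Brunn--Minkowski inequality, and $W(2n)$ is the volume of the whole $l_4$-ball. A uniform point of that ball has the form $(5n/2)^{1/4}R\gamma/\|\gamma\|_4$, where $R$ and the $\gamma_i$ are independent and each $\gamma_i$ has density proportional to $e^{-x^4}$; see~\cite{SZ}. Since $\E\gamma_1^4/(\E\gamma_1^2)^2=2.18\ldots<5/2$, Chernoff's bounds give $W(n)\le e^{-cn}W(2n)$. By log-concavity, $W(n-y)\le e^{-cy}W(n)$ for $y\ge0$. Hence the mean of $|x|^2$ over $Q_n$ is $n-O(1)$.

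Dilation by $1+O(1/n)$ thus makes $Q_n$ isotropic, and we work with the dilated body. It satisfies $h(\theta)\le\sqrt n(1+C/n)$ for unit $\theta$, and $\nu:=\E\xi_1^4\le5/2+o(1)$.

Put $t=s/\sqrt n$. The isotropic ball has radius $\sqrt{n+2}$ and $\varkappa=-6/(n+4)$. Lemma~\ref{L:edge}, applied in the diagonal direction, gives
$$
S_B(t)=1-\Phi(s)-\frac{\phi(s)}n\Bigl(s+\frac{s^3-3s}4\Bigr)+o(1/n).
$$
By continuity, $S_{Q_n}(t)$ is attained at a unit vector $\theta=\theta(n)$. Put $\varepsilon=\|\theta\|_4^2\ge n^{-1/2}$. Passing to subsequences, we need only consider three cases.

\vskip .1in
{\bf Case 1:} $n\varepsilon^2\le11/4$. From $\E|\xi|^4\ge n^2$ we get $\E\xi_1^2\xi_2^2\ge1-(\nu-1)/(n-1)$. Since $\varkappa=\nu\varepsilon^2+3(1-\varepsilon^2)\E\xi_1^2\xi_2^2-3$, it follows that
$$
n\varkappa\ge(3-\nu)(3-n\varepsilon^2)-6-o(1)\ge\tfrac18-6-o(1).
$$
For $s>\sqrt3$, Lemma~\ref{L:edge} at $x=s(1+C/n)$ gives
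$$
S_{Q_n}(t)-S_B(t)\ge\frac{\phi(s)}n\Bigl(\frac{s^3-3s}{192}-Cs-o(1)\Bigr)
$$
with an absolute constant $C$. This is positive for $s\ge s_1$ and large~$n$.

\vskip .1in
{\bf Case 2:} $n\varepsilon^2>11/4$ and $\varepsilon\to0$. If $\sqrt n\,z$ belongs to the original $Q_n$, then $|z|\le1$ and $\|z\|_4\le(10/11)^{1/4}\|\theta\|_4$. So $|\theta-z|^2\ge\|\theta-z\|_4^2\ge c\,\varepsilon$, and $\theta^\top z\le1-c\,\varepsilon$. Hence $t\,h(\theta)\le s(1-c\,\varepsilon)$ for large~$n$. By Lemma~\ref{L:edge}, $S_{Q_n}(t)\ge1-\Phi(s)+c\,\varepsilon$. On the other hand, $S_B(t)=1-\Phi(s)+O(\varepsilon^2)$.

\vskip .1in
{\bf Case 3:} $\varepsilon$ is bounded away from zero. Write $\theta=\theta'+\theta''$, where $\theta''$ collects the coordinates of modulus greater than $n^{-1/8}$. We may assume that $|\theta'|\to b$. Then $b<1$, because $\varepsilon^2\le|\theta''|^4+n^{-1/4}$. Since $\|\theta''\|_1\le n^{1/8}$ and $\|x\|_\infty\le Cn^{1/4}$ on the body, $t\,h(\theta)\le sb+o(1)$.

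Given all $|\xi_i|$, the variables $\theta'^\top\xi$ and $\theta''^\top\xi$ are independent sums with random signs. The conditional variance of the first tends to $b^2$ in probability, by Fact~1, and $\sum\theta_i'^4\xi_i^4\to0$ in probability. Along a subsequence, $\theta^\top\xi$ therefore converges in law to $bG+Z$. Here $G$ is standard normal, and $Z$ is an independent symmetric variable of variance $1-b^2>0$.

If $b=0$, then $S_{Q_n}(t)\to1/2$, since $g_\theta\le1$. If $b>0$, then
$$
\liminf S_{Q_n}(t)\ge\tfrac12\Prob\{|bG+Z|\ge sb\}>1-\Phi(s),
$$
because a nonzero shift strictly decreases the Gaussian measure of a symmetric interval. As $S_B(t)\to1-\Phi(s)$, the proof is complete.
\end{proof}

\section{Conclusions}

For symmetric convex sets of large dimension, the estimates obtained in~\cite{PS} for the Euclidean ball describe the best that Monte Carlo can guarantee over all linear functions. This is exact for $t\le s_0/\sqrt n$ with fixed $s_0<\sqrt3$, and it holds up to a factor $1+o(1)$ for polynomial sample sizes. The exact statement includes the solution of the sixth Busemann--Petty problem in high dimensions, and it fails once $t\sqrt n$ is a large constant.

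We have not computed the threshold $n_0$ or the precise constant at which the ball loses optimality. The arguments do not cover low dimensions or sets without central symmetry.

\end{document}
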